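\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\ftwo}{\mathbb{F}_2}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\lset}{\mathcal{L}}
\newcommand{\mon}{\mathcal{M}}
\newcommand{\upmu}{\overline{\mu}}
\newcommand{\lomu}{\underline{\mu}}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Guaranteed error bounds of super-polynomial accuracy for
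randomized nets and absolutely monotone integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be absolutely monotone on $[0,1]^s$, so that all of its partial
derivatives are nonnegative. We show that any base $2$ digital net with
$n=2^m$ points and $E$ bits of precision, evaluated under $O(m\log(2sE))$
fixed digital shifts, yields an interval that is certain to contain the
integral of $f$. No bound on a derivative is needed, and the width is at most
eight times the largest error of a shifted copy of the net.
For uniformly random generator matrices and sufficient precision, the expected
width is at most $16(f(\bsone)-f(\bszero))/n$ in every dimension. In high
dimension this rate is optimal among guaranteed intervals, up to logarithmic
factors. If $s$ is fixed and the Taylor series of $f$ converges on a larger
cube, then with probability tending to one the width is $O(n^{-c\log(n)/s})$
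for any $c<3\log(2)/\pi^2$. That is the rate known for the median-of-means.
We also treat integrands whose signs are known only up to order $p$ in each
variable, on a slightly larger cube when $p\ge2$. There we get the nearly
optimal width $O(n^{-p+\epsilon})$, with logarithmic dependence on $s$ under a
summability condition on the interactions in $f$.
\end{abstract}

\section{Introduction}

This paper develops a way for randomized quasi-Monte Carlo (RQMC) sampling to
prove its own accuracy. The target is $\mu=\int_{[0,1]^s}f(x)\rd x$ and the
sample points form a digital net in base $2$ of size $n=2^m$.
\cite{po23} discovered that for $s=1$ and analytic $f$, the median of several
linearly scrambled net averages has error $O(n^{-c\log(n)})$ for any
$c<3\log(2)/\pi^2$. \cite{po24} obtained $O(n^{-c\log(n)/s})$ in dimension $s$.
The first of those papers also points out that such an error is hard to
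estimate. The replicates locate the median of their own distribution, and that
median need not equal $\mu$.

We solve the error estimation problem for absolutely monotone integrands, those
whose partial derivatives are all nonnegative. From function values alone we
compute numbers $\lomu$ and $\upmu$ with
\begin{equation}\label{eq:main}
\lomu\le\mu\le\upmu\qquad\text{and}\qquad \upmu-\lomu\le 8(\upmu-\mu).
\end{equation}
Here $\upmu$ is the average of $f$ over one shifted copy of the net, and $\lomu$
uses logarithmically many further shifts. The inequalities hold for every net,
every $n$ and every $s$. Randomness is needed only to make the interval short.
When the net is random and $f$ has a Taylor series that converges beyond the
cube, the width has the super-polynomial rate above. If the radii of convergence
grow with the coordinate, in an order that we need not know, then we get higher
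order rates uniformly in $s$.

Even with no assumption beyond the signs, the width is $O(1/n)$ in every
dimension. A deterministic adaptive version reaches width
$\epsilon(f(\bsone)-f(\bszero))$ with
$O(\epsilon^{-1}\log^4(2/\epsilon)\log(2s))$ function values. In high dimension
we show that any guaranteed method needs order $\epsilon^{-1}$ values, and that
any method with fixed points needs order $\epsilon^{-2}$. By comparison,
deterministic integration of functions that are merely monotone, or merely
convex, has a cost exponential in $s$ \citep{hnw11}.

The key step is to write $f$ as a polynomial in the bits of its argument.
Absolute monotonicity makes the coefficients nonnegative. A net through the
corner $\bsone$ either integrates a product of bits exactly or overestimates it.
In the second case some set of at most $m+1$ of those bits satisfies a parity
relation on the net, and any shift that violates the relation makes the product
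vanish at all $n$ points. A short list of shifts can violate every relation of
that size. Each source of error therefore shows up as a drop in the shifted
averages, and the drops cannot cancel.

There are several earlier approaches to error bounds for nets. The closest is
that of \cite{gkop24}, who get guaranteed bounds from points with nonnegative
local discrepancy. They need sign conditions only of first order in each
variable, but their rates deteriorate with $s$. For their integrands one can
also use the Koksma--Hlawka inequality, with a constant that depends on $s$.
Section~\ref{sec:finite} covers that class, with a nearly first order rate and
logarithmic dependence on $s$ when high order interactions are small.
\cite{hjr16} give guarantees under a quantitative hypothesis of steady decay for
the Walsh coefficients. \cite{jhos25} give finite sample confidence intervals for
integrands with known bounds, but their widths cannot shrink faster than the
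reciprocal of the sample size. The quantile intervals of \cite{pan25a} do adapt
to smoothness, and their coverage is asymptotic. Dimension independent rates for
the median, without a computable error bound from function values, are in
\cite{gsm24} and \cite{pan25b}.

Some of our tools are known. The signs of the Walsh coefficients can be read
from a formula of \cite{sy16}, and \cite{moy18} use the error on an exponential
integrand as a figure of merit for nets. The upper bound in~\eqref{eq:main} is a
relative of the correlation inequality of \cite{grif67}. Our proof of the lower
bound was suggested by the coupling of even subgraphs with the random cluster
model in \cite{gj09}. The lists of shifts are the small bias spaces of
\cite{nn93}. We are not aware of an earlier two-sided bound like~\eqref{eq:main}
for digital nets.

The paper is organized as follows. Section~\ref{sec:background} defines the
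integrands and the nets. Section~\ref{sec:sign} identifies the shift with the
largest error. Section~\ref{sec:interval} shows how to measure that error, and
Theorem~\ref{thm:interval} there proves~\eqref{eq:main}.
Section~\ref{sec:rate} has the convergence rates, the deterministic algorithm
and the lower bounds. Section~\ref{sec:finite} considers finitely many sign
conditions, with the main proof in Appendix~\ref{app:finite}.

We end this introduction with some remarks on scope. An assumption that goes
beyond smoothness is unavoidable, because adding a multiple of
$\prod_i\Vert x-x_i\Vert^2$ to $f$ changes $\mu$ without changing the data. Our
assumption is strong and must be established from the form of $f$. It holds for
power series with nonnegative coefficients, such as the test function
$x\exp(x)$ of \cite{po23}. After reflecting the cube it holds for positive
mixtures of the functions $\exp(-\sum_ja_jx_j)$ with $a_j\ge0$. These include
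$(1+\sum_ja_jx_j)^{-1}$, and Feynman--Kac expectations of nonnegative payoffs
whose killing rate is $\sum_jx_jV_j$ with $V_j\ge0$.

In very low dimension, products of Gauss and Lobatto rules bracket the same
integrals at a faster asymptotic rate \citep{dr84}, but their cost is
exponential in $s$. Our results are theoretical and we report no experiments.
They assume exact function values. Evaluation errors of size $\zeta$ move
$\upmu$ and $\lomu$ by at most $\zeta$ and $7\zeta$.

\section{Notation and background}\label{sec:background}

We write $[s]=\{1,\dots,s\}$ and $\natu_0=\natu\cup\{0\}$. For a vector $k$ with
entries in $\natu_0$, $|k|$ is their sum. The forward difference of $f$ in
coordinate $j$ with step $h\ge0$ is $\Delta_{j,h}f(x)=f(x+he_j)-f(x)$.

Let $B\ge1$ and $p\in\natu\cup\{\infty\}$. The class $\mon_p(B)$ consists of the
functions $f:[0,B]^s\to\real$ with
$$\Delta_{j_1,h_1}\cdots\Delta_{j_k,h_k}f(x)\ge0$$
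whenever $k\ge1$, no coordinate occurs more than $p$ times among
$j_1,\dots,j_k$, and all the points involved lie in $[0,B]^s$. For smooth $f$
this says that $\partial^\alpha f\ge0$ for all $\alpha\ne\bszero$ with
$\max_j\alpha_j\le p$. We abbreviate $\mon_p(1)$ to $\mon_p$ and call the members
of $\mon_\infty$ absolutely monotone. The integrands of \cite{gkop24} belong to
$\mon_1$. All of these functions are nondecreasing in each variable, and we put
$\osc(f)=f(\bsone)-f(\bszero)$.

We work to a precision of $E\ge1$ bits, indexed by $I=[s]\times[E]$. A vector
$b\in\{0,1\}^I$ labels the cell $x(b)+[0,2^{-E}]^s$, where
$x_j(b)=\sum_{\ell=1}^E2^{-\ell}b_{j\ell}$. The values of $f$ at the two extreme
corners of that cell are
$$f^-(b)=f(x(b))\quad\text{and}\quad f^+(b)=f(x(b)+2^{-E}\bsone).$$
For $F:\{0,1\}^I\to\real$ we let $\ave(F)$ be its average over all $b$.

\begin{lemma}\label{lem:precision}
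If $f\in\mon_1$, then $\ave(f^-)\le\mu\le\ave(f^+)$ and
$$\ave(f^+)-\ave(f^-)\le s2^{-E}\osc(f).$$
If $f\in\mon_2$, then also $\mu-\ave(f^-)\le\ave(f^+)-\mu$.
\end{lemma}
\begin{proof}
The first claim is monotonicity. The $2^{sE}$ cells fall into at most
$s2^{(s-1)E}$ chains parallel to $\bsone$. Along a chain the values of $f^+-f^-$
telescope to at most $\osc(f)$, which gives the second claim.

For the third, let $h=2^{-E}$, $x=x(b)$ and $y\in[0,h]^s$. A difference along a
nonnegative vector is a sum of coordinate differences. Taking one along $y$ and
one along $h\bsone-y$ gives
$$f(x+h\bsone)-f(x+y)-f(x+h\bsone-y)+f(x)\ge0.$$
Now average over $y$ and $b$.
\end{proof}

A digital net is given by a matrix $M\in\ftwo^{I\times m}$, formed by stacking
its $s$ generator matrices after any scrambling. The row for $a\in I$ is
$M(a,:)$. For a digital shift $D\in\ftwo^I$ we define
$$\hat\mu_D(F)=\frac1n\sum_{i\in\ftwo^m}F(\bsone+Mi+D)
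\quad\text{and}\quad \err(F)=\hat\mu_{\bszero}(F)-\ave(F),$$
with the bits added modulo $2$. The term $\bsone$ only relabels the shifts, so
that $D=\bszero$ gives the net through the top cell. By an RQMC estimate based on
$M$ we mean any average $\hat\mu=(1/n)\sum_if(x_i)$ in which, for some $D$, each
$x_i$ lies in the cell labeled $\bsone+Mi+D$. This includes nets and shifts of
infinite precision.

For $L\subseteq I$ let $\sigma_L(b)=\prod_{a\in L}(2b_a-1)$ and
$S_L(D)=\prod_{a\in L}(-1)^{D_a}$. Every $F$ has a Walsh expansion
$F=\sum_L\widehat F(L)\sigma_L$. Let
$$\lset(M)=\Bigl\{L\subseteq I\Bigm| L\ne\varnothing,\
\sum_{a\in L}M(a,:)=\bszero\Bigr\}.$$
For $L\ne\varnothing$, the average $\hat\mu_D(\sigma_L)$ is $S_L(D)$ if
$L\in\lset(M)$ and is $0$ otherwise. That gives the error decomposition used by
\cite{po23},
\begin{equation}\label{eq:decomp}
\hat\mu_D(F)-\ave(F)=\sum_{L\in\lset(M)}S_L(D)\widehat F(L).
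\end{equation}

When $M$ is random we assume that for some constant $\Gamma$,
\begin{equation}\label{eq:gamma}
\Pr(L\in\lset(M))\le\Gamma/n\quad\text{for all nonempty $L\subseteq I$.}
\end{equation}
A uniformly random $M$ has $\Gamma=1$ in every dimension. The random linear
scramble of \cite{mat98}, applied to a $(t,m,s)$-net with nonsingular generator
matrices, has $\Gamma\le2^{t+s-1}$ \citep[Lemma 2.17]{gsm24}. In particular
$\Gamma=1$ for the one dimensional nets of \cite{po23}.

\section{The sign of the error}\label{sec:sign}

Two small cases with $s=1$ show what to expect. If a row of $M$ is zero, then
all $n$ points share that bit. For increasing $f$ the resulting error term is
positive when the shared bit is $1$. If two rows of $M$ are equal, then the two
bits either always agree or always disagree. Agreement spreads the points out,
so for convex $f$ it makes the error term positive. A net through the top cell
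has the positive sign in both cases. We now show that for absolutely monotone
$f$ it has the positive sign in every term of~\eqref{eq:decomp}.

For $V\subseteq I$ write $b_V=\prod_{a\in V}b_a$. Every $F$ has a unique
expansion $F=\sum_Vc_Vb_V$. We say that $F$ is of \emph{positive type} if
$c_V\ge0$ for all $V\ne\varnothing$.

\begin{lemma}\label{lem:positive}
If $f\in\mon_\infty$, then $f^-$, $f^+$ and $f^+-f^-$ are of positive type.
If $F$ is of positive type, then $\widehat F(L)\ge0$ for $L\ne\varnothing$, and
\begin{equation}\label{eq:dominate}
|\hat\mu_D(F)-\ave(F)|\le\err(F)\quad\text{for all $M$ and $D$.}
\end{equation}
\end{lemma}
\begin{proof}
The coefficient $c_V$ is the mixed difference of $F$ at $\bszero$ in the bits of
$V$. For $f^\pm$ this is a mixed difference of $f$, with one factor
$\Delta_{j,2^{-\ell}}$ for each $(j,\ell)\in V$. For $f^+-f^-$ it is a sum of
$s$ such differences, each with one extra factor. All are nonnegative.

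From $b_V=2^{-|V|}\sum_{L\subseteq V}\sigma_L$ we get
\begin{equation}\label{eq:walshfromc}
\widehat F(L)=\sum_{V\supseteq L}2^{-|V|}c_V,
\end{equation}
which is nonnegative for $L\ne\varnothing$. Then~\eqref{eq:dominate} follows
from~\eqref{eq:decomp}.
\end{proof}

Our upper bound for $\mu$ is $\upmu=\hat\mu_{\bszero}(f^+)$. It is itself an RQMC
estimate based on $M$, and it is the least accurate one.

\begin{theorem}\label{thm:worst}
If $f\in\mon_\infty$, then every RQMC estimate $\hat\mu$ based on $M$ satisfies
$|\hat\mu-\mu|\le\upmu-\mu$.
\end{theorem}
\begin{proof}
By monotonicity and~\eqref{eq:dominate},
$\hat\mu\le\hat\mu_D(f^+)\le\upmu$ and
$\hat\mu\ge\hat\mu_D(f^-)\ge\ave(f^-)-\err(f^-)$.
Because $f^+-f^-$ is of positive type, $\err(f^-)\le\err(f^+)$. Together with
Lemma~\ref{lem:precision} this shows that for any $\rho\ge1$,
\begin{equation}\label{eq:compare}
\mu-\ave(f^-)+\rho\err(f^-)\le\ave(f^+)-\mu+\rho\err(f^+)\le\rho(\upmu-\mu).
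\end{equation}
The case $\rho=1$ completes the proof.
\end{proof}

\section{A guaranteed interval}\label{sec:interval}

It remains to bound $\err(F)$ without knowing $\ave(F)$. Averaging
$\hat\mu_D(F)$ over all $2^{sE}$ shifts would give $\ave(F)$ exactly. We show
that a very short list of shifts will do.

We call $D_1,\dots,D_K\in\ftwo^I$ a \emph{$(d,\beta)$-list} if
$$\frac1K\sum_{r=1}^KS_L(D_r)\le\beta\quad\text{whenever $1\le|L|\le d$.}$$
The following construction is standard \citep{abi86,nn93}. We include the proof
in order to fix the constants.

\begin{lemma}\label{lem:list}
Let $d\in\natu$, $0<\beta<1$, $w=\lceil\log_2(sE+1)\rceil$ and
$\kappa=w\lceil d/2\rceil$. There is a $(d,\beta)$-list with
$K=\lceil2\kappa/\beta^2\rceil$.
\end{lemma}
\begin{proof}
Give the indices $a\in I$ distinct nonzero labels $\xi_a$ in the field with $2^w$
elements. Let $H_a\in\ftwo^\kappa$ consist of the bits of $\xi_a^k$ for all odd
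$k\le d$. Suppose that $1\le|L|\le d$ and $\sum_{a\in L}H_a=\bszero$. Squaring is
additive in this field, so $\sum_{a\in L}\xi_a^k=0$ for every $k\in[d]$. That
contradicts the nonsingularity of a Vandermonde matrix. Hence
$y_L=\sum_{a\in L}H_a$ is nonzero.

For $z\in\ftwo^\kappa$, the shift with entries $z^\tran H_a$ has
$S_L=(-1)^{z^\tran y_L}$. Draw $z_1,\dots,z_K$ independently and uniformly. For a
fixed $y\ne\bszero$, Hoeffding's inequality shows that the average of
$(-1)^{z_r^\tran y}$ exceeds $\beta$ with probability at most
$\exp(-K\beta^2/2)\le e^{-\kappa}$. There are fewer than $2^\kappa$ such $y$, so
some choice of $z_1,\dots,z_K$ works for all of them.
\end{proof}

The list is chosen once, and it depends on neither $f$ nor $M$. For fixed
$\beta$, \cite{nn93} construct such lists with $K=O(\kappa)$ in deterministic
polynomial time. Given a list, we can compute the average drop
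$$T(F)=\hat\mu_{\bszero}(F)-\frac1K\sum_{r=1}^K\hat\mu_{D_r}(F).$$
The sets in $\lset(M)$ may have far more than $d$ elements, and the list tells us
nothing about their signs. The next theorem shows that this does not matter.

\begin{theorem}\label{thm:drop}
Let $M$ be any matrix with $m\ge0$ columns and let $T$ be computed from a
$(d,\beta)$-list with $d>m$ and $\beta<1$. If $F$ is of positive type, then
$$(1-\beta)(1-2^{m-d})\err(F)\le T(F)\le2\err(F).$$
\end{theorem}
\begin{proof}
The upper bound follows from~\eqref{eq:dominate}. Both sides of the lower bound
are linear in $F$ and vanish on constants, so it is enough to take $F=b_V$.

Let $\mathcal N$ consist of the empty set and the members of $\lset(M)$ contained
in $V$. Under symmetric difference this is a vector space over $\ftwo$, of some
dimension $k$. The map $L\mapsto S_L(D)$ is a character of $\mathcal N$. We write
$D\perp\mathcal N$ when that character is trivial. Then
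$$\hat\mu_D(b_V)=2^{-|V|}\sum_{L\in\mathcal N}S_L(D)
=\begin{cases}2^{k-|V|},&D\perp\mathcal N\\0,&\text{otherwise.}\end{cases}$$
If $\phi$ is the fraction of the list with $D_r\perp\mathcal N$, it follows that
\begin{equation}\label{eq:monomial}
\err(b_V)=2^{k-|V|}(1-2^{-k})\quad\text{and}\quad T(b_V)=2^{k-|V|}(1-\phi).
\end{equation}

The rows of $M$ indexed by $V$ have rank $|V|-k\le m$. Choose a basis among them,
together with $k'=\min(k,d-m)$ of the other rows. The members of $\mathcal N$
that use only the chosen rows form a subspace $\mathcal N'$ of dimension $k'$,
and each of them has at most $d$ elements. Since $D\perp\mathcal N$ implies
$D\perp\mathcal N'$,
$$\phi\le\frac1K\sum_{r=1}^K2^{-k'}\sum_{L\in\mathcal N'}S_L(D_r)
\le2^{-k'}+(1-2^{-k'})\beta.$$
Therefore
$$1-\phi\ge(1-\beta)(1-2^{-k'})\ge(1-\beta)(1-2^{m-d})(1-2^{-k}),$$
and the claim follows from~\eqref{eq:monomial}.
\end{proof}

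Unless we say otherwise, $T$ now uses the $(m+1,1/2)$-list from
Lemma~\ref{lem:list}. Its length is
\begin{equation}\label{eq:K}
K=8\bigl\lceil(m+1)/2\bigr\rceil\bigl\lceil\log_2(sE+1)\bigr\rceil,
\end{equation}
and for $F$ of positive type it gives
\begin{equation}\label{eq:sandwich}
\err(F)\le4T(F)\le8\err(F).
\end{equation}

\begin{theorem}\label{thm:interval}
For any $s$, $E$, $m$ and $M$, let
$$\upmu=\hat\mu_{\bszero}(f^+)\quad\text{and}\quad
\lomu=\frac4K\sum_{r=1}^K\hat\mu_{D_r}(f^-)-3\hat\mu_{\bszero}(f^-).$$
These require at most $(K+2)n$ values of $f$. If $f\in\mon_\infty$, then
$\lomu\le\mu\le\upmu$, and the width $W=\upmu-\lomu$ satisfies
$$\upmu-\mu\le W\le8(\upmu-\mu).$$
\end{theorem}
\begin{proof}
Theorem~\ref{thm:worst} gives $\mu\le\upmu$. We have
$\lomu=\ave(f^-)+\err(f^-)-4T(f^-)$, so by~\eqref{eq:sandwich} and
Lemma~\ref{lem:precision},
$$\ave(f^-)-7\err(f^-)\le\lomu\le\ave(f^-)\le\mu.$$
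Now~\eqref{eq:compare} with $\rho=7$ gives $\mu-\lomu\le7(\upmu-\mu)$.
\end{proof}

The same width bounds the error for any integrand that $f$ majorizes. For smooth
functions the hypothesis below says that
$|\partial^\alpha g|\le\partial^\alpha f$ for all $\alpha\ne\bszero$.

\begin{corollary}\label{cor:majorant}
If $f+g$ and $f-g$ are in $\mon_\infty$, then every RQMC estimate of the integral
of $g$ based on $M$ has error at most the width $W$ computed from $f$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:worst} to $f+g$ and $f-g$. The error for $g$ is at most
the average of the two bounds. By linearity that average is the value of
$\upmu-\mu$ for $f$.
\end{proof}

Far fewer shifts are needed if we accept a finite sample confidence interval.
By the next result, twelve are enough for $99\%$ coverage at any $n$ and $s$.

\begin{corollary}\label{cor:confidence}
Let $f\in\mon_\infty$, fix $M$, and let $D_1,\dots,D_k$ be independent uniformly
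random shifts. The interval
$$\Bigl[\,2\min_{1\le r\le k}\hat\mu_{D_r}(f^-)-\hat\mu_{\bszero}(f^-),\
\upmu\,\Bigr]$$
has width at most $4(\upmu-\mu)$ and contains $\mu$ with probability at least
$1-(2/3)^k$.
\end{corollary}
\begin{proof}
Let $v=\err(f^-)$ and $Y_r=\hat\mu_{\bszero}(f^-)-\hat\mu_{D_r}(f^-)$. Then
$\e(Y_r)=v$, and $0\le Y_r\le2v$ by~\eqref{eq:dominate}. The left endpoint equals
$\ave(f^-)+v-2\max_rY_r$. It can exceed $\mu$ only if every $Y_r<v/2$, and
Markov's inequality for $2v-Y_r$ gives $\Pr(Y_r<v/2)\le2/3$. The bound on the
width follows from~\eqref{eq:compare} with $\rho=3$.
\end{proof}

\section{Convergence rate of the width}\label{sec:rate}

Theorem~\ref{thm:interval} and Lemma~\ref{lem:precision} give
\begin{equation}\label{eq:width}
W\le8\err(f^+)+8s2^{-E}\osc(f),
\end{equation}
so we need to study $\err(f^+)$ for random $M$. Because this error has a fixed
sign, its expectation already controls its size.

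\begin{theorem}\label{thm:firstorder}
Let $f\in\mon_\infty$, let $M$ satisfy~\eqref{eq:gamma} and let
$E\ge m+\log_2(s)$. Then $\e(W)\le8(\Gamma+1)\osc(f)/n$.
\end{theorem}
\begin{proof}
For $F$ of positive type, \eqref{eq:decomp} and~\eqref{eq:gamma} give
\begin{equation}\label{eq:meanerr}
\e(\err(F))\le\frac\Gamma n\sum_{L\ne\varnothing}\widehat F(L)
=\frac\Gamma n\bigl(F(\bsone)-\ave(F)\bigr).
\end{equation}
Use this with $F=f^+$ in~\eqref{eq:width}.
\end{proof}

For faster rates we assume that on $[0,1]^s$,
\begin{equation}\label{eq:taylor}
f(x)=\sum_{\alpha\in\natu_0^s}f_\alpha\prod_{j=1}^s(x_j-1/2)^{\alpha_j}
\quad\text{with}\quad
\sum_{\alpha\ne\bszero}|f_\alpha|\prod_{j=1}^s(1/2+\eta_j)^{\alpha_j}\le A
\end{equation}
for some positive $A,\eta_1,\dots,\eta_s$. The algorithm does not use these
numbers. We put
$$R_{j\ell}=1+\frac{\eta_j2^{\ell+1}}{\ell(\ell+1)}\quad\text{and}\quad
Z(q)=\prod_{j=1}^s\prod_{\ell=1}^\infty\bigl(1+R_{j\ell}^{-q}\bigr).$$

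An unlucky matrix can only make $\upmu$ too large, so a minimum can take the
place of the median. We draw $k\ge1$ independent matrices, keep one with the
smallest $\upmu$, and compute $\lomu$ for that matrix only. This
\emph{minimum-of-means} uses at most $(K+k+1)n$ function values, and we write
$W^{(k)}$ for its width.

\begin{theorem}\label{thm:rate}
Let $f\in\mon_\infty$ satisfy~\eqref{eq:taylor} and let each matrix
satisfy~\eqref{eq:gamma}. For any $q>0$ and $0<\delta<1$,
$$\Pr\Bigl(W^{(k)}>8AZ(q)^{1/q}\Bigl(\frac{\Gamma}{\delta n}\Bigr)^{1+1/q}
+16As2^{-E}\Bigr)\le\delta^k.$$
\end{theorem}
\begin{proof}
We pass from a weighted sum to a sum of powers by H\"older's inequality, as
\cite{bcm17} do for Taylor coefficients. Let $R_L=\prod_{a\in L}R_a$ and
$\Vert F\Vert_R=\sum_L|\widehat F(L)|R_L$. This norm is submultiplicative,
because $\sigma_L\sigma_{L'}=\sigma_{L\triangle L'}$ and every $R_a\ge1$. The
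function
$$x_j(b)+2^{-E}-1/2=2^{-E-1}+\sum_{\ell=1}^E2^{-\ell-1}(2b_{j\ell}-1)$$
has norm at most $1/2+\eta_j$. Substituting it into~\eqref{eq:taylor} gives
$\sum_{L\ne\varnothing}\widehat{f^+}(L)R_L\le A$.

Let $\tau=q/(1+q)$, so that $\tau/(1-\tau)=q$. Since $y\mapsto y^\tau$ is
subadditive, \eqref{eq:decomp}, \eqref{eq:gamma} and H\"older's inequality give
$$\e\bigl(\err(f^+)^\tau\bigr)
\le\frac\Gamma n\sum_{L\ne\varnothing}\widehat{f^+}(L)^\tau
\le\frac\Gamma nA^\tau\Bigl(\sum_LR_L^{-q}\Bigr)^{1-\tau}
\le\frac\Gamma nA^\tau Z(q)^{1-\tau}.$$
By Markov's inequality, $\err(f^+)$ exceeds
$AZ(q)^{1/q}(\Gamma/(\delta n))^{1+1/q}$ with probability at most $\delta$. The
matrix that minimizes $\upmu=\ave(f^+)+\err(f^+)$ also minimizes $\err(f^+)$, so
for that matrix the probability is at most $\delta^k$. Finally
use~\eqref{eq:width} and $\osc(f)\le2A$.
\end{proof}

The product $Z$ is close to a generating function for partitions into distinct
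parts. That is why the constant which \cite{po23} obtained from partition
asymptotics appears next.

\begin{corollary}\label{cor:super}
Let $\lambda=3(\log(2))^2/\pi^2$. Under the conditions of
Theorem~\ref{thm:rate}, fix $s$, $f$ and $\Gamma$, and let $E\ge m^2$. Then with
probability at least $1-m^{-k}$,
$$W^{(k)}\le2^{-\lambda m^2/s+O(m\log(m))}$$
as $m\to\infty$. This bound is $O(n^{-c\log(n)/s})$ for any $c<3\log(2)/\pi^2$.
\end{corollary}
\begin{proof}
Take $\delta=1/m$ and $q=s/(2\lambda m)$. Let $\eta=\min(1,\eta_1,\dots,\eta_s)$
and $\ell_0=\lceil\log_2(m^4/\eta)\rceil$. We have $R_{j\ell}\ge1$ for all
$\ell$, and $R_{j\ell}\ge2^{\ell-\ell_0}$ for $\ell\le m^2$. For large $m$ we also
have $R_{j\ell}\ge2^{\ell/2}$ when $\ell>m^2$. Hence
\begin{align*}
\frac{\log(Z(q))}s&\le\ell_0\log(2)+\int_0^\infty\log(1+2^{-qy})\rd y
+\sum_{\ell>m^2}2^{-q\ell/2}\\
&=\frac{\pi^2}{12q\log(2)}+O(\log(m)).
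\end{align*}
It follows that $\log_2(Z(q)^{1/q})\le\lambda m^2/s+O(m\log(m))$, while
$$\log_2\bigl((\Gamma m/n)^{1+1/q}\bigr)=-2\lambda m^2/s+O(m\log(m)).$$
The term containing $2^{-E}$ is negligible because $\lambda<1$.
\end{proof}

\begin{corollary}\label{cor:dimfree}
Under the conditions of Theorem~\ref{thm:rate}, suppose that $\Gamma=1$,
$\sum_j\eta_j^{-q}\le Q$ and $E\ge(1+1/q)m+\log_2(s)$. Then with probability at
least $1-\delta^k$,
$$W^{(k)}\le CA(\delta n)^{-1-1/q},$$
where $C$ depends only on $q$ and $Q$.
\end{corollary}
\begin{proof}
We have $\log(Z(q))\le\sum_{j,\ell}R_{j\ell}^{-q}
\le Q\sum_{\ell\ge1}(\ell(\ell+1)2^{-\ell-1})^q<\infty$.
\end{proof}

\begin{remark}
Let $f(x)=(1+\sum_ja_j(1-x_j))^{-1}$ with $a_j>0$ and $\sum_ja_j^\tau\le Q'$ for
some $0<\tau<1$. Then~\eqref{eq:taylor} holds with $\eta_j=a_j^{\tau-1}/(2Q')$
and $A=2$. Taking $q=\tau/(1-\tau)$ gives width $O(n^{-1/\tau})$, uniformly in
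$s$ and in the order of the variables. If the $a_j$ come from a sequence that
decays faster than every power of $j$, then the rate is super-polynomial
uniformly in $s$.
\end{remark}

The first order rate does not need randomness. We can build the net one column
at a time, with $f$ itself as the figure of merit.

\begin{theorem}\label{thm:deterministic}
For any $s$ and $0<\epsilon<1$ there is a deterministic adaptive algorithm that,
for every $f\in\mon_\infty$, returns an interval of width at most
$\epsilon\osc(f)$ containing $\mu$. It uses at most
$C\epsilon^{-1}\log^4(2/\epsilon)\log(2s)$ values of $f$, for an absolute
constant $C$.
\end{theorem}
\begin{proof}
Let $m=\lceil\log_2(72/\epsilon)\rceil$ and $E=m+\lceil\log_2(s)\rceil$. Take the
$(2m,1/m)$-list from Lemma~\ref{lem:list}, which has length $2wm^3$. Start from
the matrix with no columns. Its net is the single point $\bsone$, so
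$\err(f^+)\le\osc(f)$.

At each step, find a shift $D$ in the list that minimizes $\hat\mu_D(f^+)$ and
append it to the matrix as a new column. The new net average is
$(\hat\mu_{\bszero}(f^+)+\hat\mu_D(f^+))/2$, so the error falls by at least
$T(f^+)/2$, with $T$ computed from this list. While there are fewer than $m$
columns, Theorem~\ref{thm:drop} gives
$$T(f^+)\ge(1-1/m)(1-2^{-m})\err(f^+)\ge(1-2/m)\err(f^+).$$
Each step therefore multiplies the error by at most $(1+2/m)/2$, and after $m$
steps $\err(f^+)\le e^22^{-m}\osc(f)$.

Now apply Theorem~\ref{thm:interval} to the final matrix. By~\eqref{eq:width},
$W\le8(e^2+1)2^{-m}\osc(f)\le\epsilon\osc(f)$. The number of function values is
$O(2^mm^3w)$, and $w=O(m\log(2s))$.
\end{proof}

To see how good these rates are, let $\mathcal U$ be the set of
$f\in\mon_\infty$ with $f(\bszero)=0$ and $f(\bsone)=1$. The next proof adapts
the classical rank argument for rules of degree two \citep{stroud60}.

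\begin{theorem}\label{thm:lower}
Let $s\ge s'=2N+2$ and $f_0(x)=(\sum_{j\le s'}x_j/s')^2$. For any $N$ points in
$[0,1]^s$ the following hold.
\begin{enumerate}
\item[(i)] Two members of $\mathcal U$ agree with $f_0$ at those points and have
integrals that differ by $1/(24(N+1))$.
\item[(ii)] Two members of $\mathcal U$ agree with each other at those points and
have integrals that differ by at least $1/(12\sqrt{N+1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use only the first $s'$ coordinates. Let $P$ be the orthogonal projection of
$\real^{s'}$ onto a subspace of dimension $N+1$ that is orthogonal to $\bsone$
and to all $N$ points. The function $g(x)=x^\tran Px$ vanishes at those points
and at $\bszero$ and $\bsone$. Its integral is
$\bsone^\tran P\bsone/4+\mathrm{tr}(P)/12=(N+1)/12$.

Because $|P_{ij}|\le1$, the polynomials $f_0\pm g/(s')^2$ have nonnegative
coefficients. They prove (i).

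For (ii), write $P=P^+-P^-$ using the positive and negative parts of the entries.
Both matrices have the same entry sum, and by the Cauchy--Schwarz inequality that
sum is
$$\Sigma=\frac12\sum_{i,j}|P_{ij}|\le\frac{s'}2\sqrt{\mathrm{tr}(P^2)}
=(N+1)^{3/2}.$$
The functions $x^\tran P^\pm x/\Sigma$ belong to $\mathcal U$ and differ by
$g/\Sigma$.
\end{proof}

Part (i) applies to the points that any algorithm chooses when it is run on
$f_0$. If its interval is guaranteed on $\mathcal U$, then the width is at least
$1/(24(N+1))$, even if the algorithm is adaptive and randomized. So in high
dimension Theorem~\ref{thm:firstorder} with $\Gamma=1$ and
Theorem~\ref{thm:deterministic} are optimal, up to factors logarithmic in $N$ and
$s$. Part (ii) shows that fixed points cannot beat the rate $N^{-1/2}$ there,
whatever is done with the function values.

\section{Convergence rate under finitely many sign conditions}\label{sec:finite}

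When $f\in\mon_p(B)$ for a finite $p$, the functions $f^\pm$ need not be of
positive type. We can still construct functions of positive type out of values of
$f$, in such a way that their errors dominate those of $f^\pm$. For $p\ge2$ this
uses values of $f$ just outside the unit cube.

The rate depends on the sizes of the interactions in $f$. For $u\subseteq[s]$ let
$$f_u(x)=\Bigl(\prod_{j\in u}\Delta_{j,x_j}\Bigr)f(\bszero)\quad\text{and}\quad
\nu_u=f_u(B\bsone).$$
Then $f=\sum_uf_u$ is the anchored decomposition of $f$ \citep{ksww10}. We set
$$\Vert f\Vert_{p,\gamma}
=\Bigl(\sum_{u\ne\varnothing}\bigl(\gamma^{|u|}\nu_u\bigr)^{1/p}\Bigr)^p.$$

\begin{theorem}\label{thm:finite}
Let $p\in\natu$ and $0<\epsilon<1$. Let $B=1$ if $p=1$, and let $B>1$ otherwise.
There are constants $C$ and $\gamma$, depending only on $p$, $B$ and $\epsilon$,
with the following property. For all $s,m\in\natu$ there is a randomized
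algorithm that evaluates $f$ at no more than $Cn^{1+\epsilon}\log^2(2s)$ points
of $[0,B]^s$ and returns an interval. For every $f\in\mon_p(B)$ that interval
always contains $\mu$, and for $0<\delta<1$ its width $W$ satisfies
$$\Pr\bigl(W>C\delta^{-p}\log(2s)\,n^{-p+\epsilon}\Vert f\Vert_{p,\gamma}\bigr)
\le\delta.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

The algorithm does not know the $\nu_u$ or any bound on them. For fixed $s$ the
quantity $\Vert f\Vert_{p,\gamma}$ is at most a constant times
$f(B\bsone)-f(\bszero)$. It is bounded uniformly in $s$ if, for example,
$\nu_u\le\prod_{j\in u}a_j$ with $\sum_{j\ge1}a_j^{1/p}<\infty$. For $p=1$ it is
enough that $\osc(f)$ and the order of the interactions are bounded.

\begin{remark}
The exponent $p$ cannot be improved, by the bump argument of \cite{bak59}. Given
$N$ points, split $[0,1]$ into $2N$ equal intervals. At least $N$ of them have no
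first coordinate of a point in their interior. Placing a scaled smooth bump in
each gives a function $g$ with $|g^{(k)}|\le1$ for $k\le p$ and with integral at
least $c_pN^{-p}$. The functions $\exp(x_1)\pm g(x_1)$ lie in $\mon_p(B)$ and
agree with $\exp(x_1)$ at the points. So an interval that is guaranteed on
$\mon_p(B)$ has width at least $2c_pN^{-p}$ even for $f(x)=\exp(x_1)$. In
particular Corollary~\ref{cor:super} has no counterpart for finite $p$.
\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We prove four lemmas and then the theorem. Throughout, $f\in\mon_p(B)$ and $E$ is
the smallest multiple of $p$ that exceeds $pm+\log_2(s)$. Constants written $C$
or $C_i$ depend only on $p$, $B$ and $\epsilon$.

For $u\ne\varnothing$ the function $f_u$ depends only on the coordinates in $u$
and vanishes when any of them is zero. Each mixed difference of $f_u$ is either
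zero or a mixed difference of $f$ of the kind allowed in the definition of
$\mon_p(B)$. Hence $f_u\in\mon_p(B)$ and $0\le f_u\le\nu_u$.

We first bound the interactions of high order, using the color coding idea of
\cite{ayz95}.

\begin{lemma}\label{lem:tail}
For $r\in\natu$ there is a family $\mathcal H$ of at most
$\lceil re^r\log(2s)\rceil$ maps $h:[s]\to[r]$ such that every $u$ with $|u|\le r$
is mapped injectively by one of them. From $2^r|\mathcal H|$ values of $f$ one
can compute a number $\Theta$ with
$$\sum_{|u|\ge r}\nu_u\le\Theta\le|\mathcal H|\sum_{|u|\ge r}\nu_u.$$
\end{lemma}
\begin{proof}
If $s<r$, take one injection and $\Theta=0$. Otherwise, a uniformly random map is
injective on a given set of size $r$ with probability $r!/r^r\ge e^{-r}$. With the
stated number of independent maps, the expected number of such sets on which all
of them fail is at most $s^r(2s)^{-r}<1$. So $\mathcal H$ exists.

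At the corner with coordinates $B$ on $v\subseteq[s]$ and $0$ elsewhere, $f$
takes the value $\sum_{u\subseteq v}\nu_u$. Inclusion and exclusion over the sets
$v=h^{-1}(J)$ for $J\subseteq[r]$ yields the sum of $\nu_u$ over those $u$ with
$h(u)=[r]$. Let $\Theta$ be the total of these sums over $h\in\mathcal H$. A set
$u$ is counted at least once if $|u|\ge r$, and it is never counted otherwise.
\end{proof}

Next we treat the low order terms when $p=1$. For $k\in\{0,\dots,E\}^s$ let
$\psi_k(b)\in\{0,1\}^s$ have coordinates $\prod_{\ell\le k_j}b_{j\ell}$. Then
\begin{equation}\label{eq:corner}
f_u\circ\psi_k=\nu_u\prod_{j\in u}\prod_{\ell\le k_j}b_{j\ell},
\end{equation}
which is of positive type and depends on $k$ only through $(k_j)_{j\in u}$.

\begin{lemma}\label{lem:orderone}
Let $p=B=1$ and $u\ne\varnothing$. For every $M$,
$$|\err(f_u^\pm)|\le2\sum_{k\in\natu_0^u,\ |k|\le m+1}\err(f_u\circ\psi_k).$$
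\end{lemma}
\begin{proof}
Telescoping in each coordinate writes $f_u^\pm$ as a combination of the
indicators of the events $\{x_j(b)\ge z_j\text{ for all }j\in u\}$, where $z$
ranges over the grid. The coefficients are nonnegative and their sum is at most
$\nu_u$. Fix one such $z$.

To decide whether the event holds, go through $j\in u$ in increasing order and
read $b_{j1},b_{j2},\dots$ up to the first bit that differs from the
corresponding bit of $z_j$. Interrupt this process, without reading the next bit,
if the row of $M$ for that bit is in the span of the rows for the bits already
read. At most $m<E$ bits are ever read.

The possible outcomes partition $\{0,1\}^I$. An outcome that fixes $i$ bits has
probability $2^{-i}$ both for uniform $b$ and for a uniformly chosen point of the
net, since those $i$ rows are independent. The indicator is constant on each
outcome that was not interrupted. So its error is at most the total probability
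of the interrupted outcomes.

For an interrupted outcome, let $k_j$ count the bits read from coordinate $j$,
including the one that was refused. Then $|k|\le m+1$, the pair $(z,k)$
determines the outcome, and the outcome has probability $2^{1-|k|}$. The $|k|$
rows involved have rank $|k|-1$. By~\eqref{eq:monomial}, the product of those
bits has error $2^{-|k|}$. Every other product of bits has nonnegative error.
Summing over outcomes and then over $z$, and using~\eqref{eq:corner}, completes
the proof.
\end{proof}

Now let $p\ge2$, and consider one coordinate with bits $b_1,\dots,b_E$. As in the
digit interlacing of \cite{dick08}, we split the positions into $p$ classes. The
$t$'th position of class $i\in[p]$ is $p(t-1)+i$. For $L\subseteq[E]$ let $t_i(L)$
be the largest $t$ for which that position is in $L$, or $0$ if there is none.
Let $\ell_i(b)$ be the number of leading ones among the bits in class $i$. With
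$\eta=(B-1)/5$, $Y(t)=\sum_{k=1}^t2^{-(p-1)k}\in[0,1]$ and $U$ uniform on
$[0,1]$, define
$$\psi(b)=1+\eta+\eta U+\eta\prod_{i=1}^p\frac{1+Y(\ell_i(b))}2.$$
For $s$ coordinates we apply this map to each one, with independent copies of
$U$, and we let $|t(L)|$ be the sum of the $t_i$ over all classes and
coordinates.

\begin{lemma}\label{lem:orderp}
Let $p\ge2$ and $u\ne\varnothing$. Then $f_u\circ\psi$ is of positive type. There
is a constant $C_0\ge1$ such that for all $L\subseteq u\times[E]$,
$$\bigl|\widehat{f_u^\pm}(L)\bigr|\le C_0^{|u|}\,\widehat{f_u\circ\psi}(L)
\quad\text{and}\quad
\e\bigl(\widehat{f_u\circ\psi}(L)\bigr)\le C_0^{|u|}2^{-p|t(L)|}\nu_u.$$
\end{lemma}
\begin{proof}
Let $g\in\mon_p(B)$ be a nonnegative function of one variable. We show first that
every coefficient of $g\circ\psi$ in the products $b_V$ is nonnegative, including
the constant one, and that
\begin{equation}\label{eq:onedim}
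\bigl|\widehat{g^\pm}(L)\bigr|\le C_0\,\widehat{g\circ\psi}(L)
\quad\text{and}\quad
\e\bigl(\widehat{g\circ\psi}(L)\bigr)\le C_02^{-p|t(L)|}g(1+4\eta).
\end{equation}
The function $g$ is nondecreasing and convex, so it is continuous on $[0,B)$. On
$[0,1+4\eta]$ it is a uniform limit of smooth averages of its forward translates.
We may therefore assume that $g$ is smooth with $g^{(k)}\ge0$ for $0\le k\le p$.
Taylor's formula then has nonnegative terms and remainder, which gives
\begin{equation}\label{eq:taylorpos}
g^{(k)}(x)\le Cg^{(i)}(x+\eta)\quad\text{for $0\le i\le k\le p-1$ and
$x\le1+3\eta$.}
\end{equation}

\emph{The coefficients of $g^\pm$.} Let $L\ne\varnothing$. Let $L'$ contain the
largest element of $L$ from each class that meets $L$, and let $k=|L'|\le p$. The
mixed difference of $g^\pm$ in the bits of $L'$ is nonnegative for all values of
the other bits. Therefore
$$\bigl|\widehat{g^\pm}(L)\bigr|\le\widehat{g^\pm}(L')
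=2^{-k}\Bigl(\prod_{\ell\in L'}2^{-\ell}\Bigr)\e\bigl(g^{(k)}(X)\bigr).$$
Here $X\in[0,1]$ is the argument of $g$ when the bits outside $L'$ are uniformly
random and those in $L'$ are replaced by independent uniform variables on
$[0,1]$. The terms of $X$ with $\ell\le\min(L')$ have a sum with density at most
$2$, so $X$ has density at most $2$ as well.

We have $\int_0^1g^{(k)}(x)\rd x\le Cg'(1+\eta)$, by convexity if $k=1$ and
by~\eqref{eq:taylorpos} if $k\ge2$. Also
$\sum_{\ell\in L'}\ell\ge p|t(L)|-p^2$. Hence
\begin{equation}\label{eq:gwalsh}
\bigl|\widehat{g^\pm}(L)\bigr|\le C2^{-p|t(L)|}g'(1+\eta).
\end{equation}

\emph{The coefficients of $g\circ\psi$.} For $y\in[0,1]^p$ let
$G(y)=g(1+\eta+\eta U+\eta\prod_i(1+y_i)/2)$. For nonempty $J\subseteq[p]$, the
chain rule writes $\partial_JG$ as a combination of $g',\dots,g^{(|J|)}$,
evaluated at the argument of $g$. The coefficients are nonnegative, bounded and
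free of $U$, and the coefficient of $g'$ is at least $\eta2^{-p}$. Averaging
$g^{(k)}$ over $U$ gives at most $g^{(k-1)}(1+3\eta)/\eta$. So
by~\eqref{eq:taylorpos},
\begin{equation}\label{eq:Gbounds}
\partial_JG(y)\ge\eta2^{-p}g'(1+\eta)\quad\text{and}\quad
\e(\partial_JG(y))\le Cg(1+4\eta).
\end{equation}

For $t\in\{0,\dots,E/p\}^p$ let $V(t)$ contain the first $t_i$ positions of each
class $i$. Telescoping in each $\ell_i(b)$ gives $g\circ\psi=\sum_tc_tb_{V(t)}$,
where $c_{\bszero}=G(\bszero)$. For $t\ne\bszero$ with support $J$, the
coefficient $c_t$ is the integral of $\partial_JG$ over
$\prod_{i\in J}[Y(t_i-1),Y(t_i)]$, with $y_i=0$ for $i\notin J$. That box has
volume $2^{-(p-1)|t|}$. In particular every $c_t\ge0$.
Equation~\eqref{eq:walshfromc} becomes
$$\widehat{g\circ\psi}(L)=\sum_{t\ge t(L)}2^{-|t|}c_t.$$
For $L\ne\varnothing$, the term $t=t(L)$ together with~\eqref{eq:gwalsh}
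and~\eqref{eq:Gbounds} proves the first part of~\eqref{eq:onedim}. For
$L=\varnothing$ we use $0\le\ave(g^\pm)\le g(1)\le c_{\bszero}$. The second part
follows from~\eqref{eq:Gbounds} and $c_{\bszero}\le g(1+4\eta)$ by summing a
geometric series.

\emph{Several variables.} Every quantity above is the integral of $g$ against a
finite signed measure. Suppose that such a functional is nonnegative on all of
our functions $g$, and apply it in one variable of a nonnegative member of
$\mon_p(B)$. The result is a nonnegative member of $\mon_p(B)$ in the remaining
variables, because each allowed difference in those variables is one of our
functions $g$ in the first. By induction, a tensor product of such functionals is
nonnegative on $f_u$. This shows that $f_u\circ\psi$ is of positive type.

If $|\Phi_j(g)|\le\Phi_j'(g)$ for all $g$ and all $j\in u$, the same argument
gives $\bigotimes_{j\in u}(\Phi_j'\pm\Phi_j)(f_u)\ge0$ for every choice of signs.
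Summing over the choices with an even number of minus signs, and then over those
with an odd number, gives
$|\bigotimes_j\Phi_j(f_u)|\le\bigotimes_j\Phi_j'(f_u)$. Apply this to each part
of~\eqref{eq:onedim}, and use $f_u\le\nu_u$ in the second.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:finite}}

Let $M$ be uniformly random and independent of the variables $U$. Let
$r=\lceil\theta m\rceil$ for a small $\theta>0$ to be chosen, and take
$\mathcal H$ and $\Theta$ from Lemma~\ref{lem:tail}. We define a family $\Psi$ of
maps and a multiplier $\Lambda$.

If $p=1$, let $\Lambda=2$. For each $h\in\mathcal H$ and each $k'\in\natu_0^r$
with $|k'|\le m+1$, put in $\Psi$ the map $\psi_k$ with $k_j=k'_{h(j)}$. When
$|u|<r$, some $h$ is injective on $u$, so every $k\in\natu_0^u$ in
Lemma~\ref{lem:orderone} is the restriction of one of these.
If $p\ge2$, let $\Lambda=C_0^r$ and let $\Psi$ contain only the map $\psi$ of
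Lemma~\ref{lem:orderp}.

In both cases every $f_u\circ\psi$ with $\psi\in\Psi$ is of positive type, and so
is $f\circ\psi$. By Lemma~\ref{lem:orderone}, or by Lemma~\ref{lem:orderp}
and~\eqref{eq:decomp},
$$|\err(f_u^\pm)|\le\Lambda\sum_{\psi\in\Psi}\err(f_u\circ\psi)
\quad\text{for $0<|u|<r$.}$$
For $|u|\ge r$ we use $|\err(f_u^\pm)|\le\nu_u$ and $\err(f_u\circ\psi)\ge0$.
Summing over $u$ and applying~\eqref{eq:sandwich} gives
$$|\err(f^\pm)|\le\rho:=4\Lambda\sum_{\psi\in\Psi}T(f\circ\psi)+\Theta.$$
The algorithm returns
$[\hat\mu_{\bszero}(f^-)-\rho,\ \hat\mu_{\bszero}(f^+)+\rho]$.
By Lemma~\ref{lem:precision} this interval always contains $\mu$, and its width
is at most $4\rho+n^{-p}\osc(f)$.

Choose $\theta$ small enough that
$$r(2e)^r\binom{m+1+r}r\le Cn^{\epsilon/2}\quad\text{and}\quad
\Lambda\le Cn^{\epsilon/2}$$
for all $m$. This is possible because $\binom{m+1+r}r\le(e(m+1+r)/r)^r$. Then
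$|\Psi|$ and $2^r|\mathcal H|$ are at most $Cn^{\epsilon/2}\log(2s)$. With $K$
from~\eqref{eq:K}, the number of function values is at most
$$|\Psi|(K+1)n+2n+2^r|\mathcal H|\le Cn^{1+\epsilon}\log^2(2s).$$

It remains to bound the width. We require $\gamma\ge2^{p/\theta}$. Then
$\osc(f)\le\Vert f\Vert_{p,\gamma}$ and
$$\Theta\le|\mathcal H|\gamma^{-r}\sum_{u\ne\varnothing}\gamma^{|u|}\nu_u
\le C\log(2s)\,n^{-p+\epsilon}\Vert f\Vert_{p,\gamma}.$$
The other term in $\rho$ is at most
$8\Lambda\sum_{\psi\in\Psi}\err(f\circ\psi)$ by~\eqref{eq:sandwich}. If $p=1$,
then~\eqref{eq:meanerr} shows that its expectation is at most
$16|\Psi|\osc(f)/n$, and Markov's inequality finishes the proof.

If $p\ge2$, define $\tau\in(1/p,1)$ by $1/\tau=p-\epsilon/2$. In one coordinate
there are at most $2^{|t|}$ sets $L$ with $t(L)=t$, so
$$\sum_{L\subseteq[E]}2^{-p\tau|t(L)|}
\le C_1:=\sum_{t\in\natu_0^p}2^{(1-p\tau)|t|}<\infty.$$
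We also require $\gamma\ge C_0C_1^{1/\tau}$. Subadditivity, Jensen's inequality
and Lemma~\ref{lem:orderp} give
\begin{align*}
\e\bigl(\err(f\circ\psi)^\tau\bigr)
&\le\frac1n\sum_{u\ne\varnothing}\sum_{L\subseteq u\times[E]}
\Bigl(\e\bigl(\widehat{f_u\circ\psi}(L)\bigr)\Bigr)^\tau\\
&\le\frac1n\sum_{u\ne\varnothing}\bigl(\gamma^{|u|}\nu_u\bigr)^\tau
\le\frac{\Vert f\Vert_{p,\gamma}^\tau}n,
\end{align*}
where the last step uses $\tau>1/p$. With probability at least $1-\delta$ we
therefore have
$$\Lambda\err(f\circ\psi)
\le Cn^{\epsilon/2}(\delta n)^{-1/\tau}\Vert f\Vert_{p,\gamma}
\le C\delta^{-p}n^{-p+\epsilon}\Vert f\Vert_{p,\gamma},$$
which completes the proof. \qed

\end{document}
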